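\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\CONV}{\mathrm{CONV}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs for Concentrated Geo-Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Yi introduced \textit{concentrated geo-privacy (CGP)} and showed that it admits advanced composition, whereas $(\varepsilon,\delta)$-geo-privacy does not. Their final theorem uses CGP to release a planar convex hull of diameter $\omega$ with error $\tilde O(\omega^{1/3}+1)$. This paper gives short, self-contained proofs of both results. The failure of advanced composition follows from one inequality and two limits, and holds for every $\delta<1$ instead of $\delta\le 1/4$. The convex hull bound follows, with a better logarithmic factor, from two Gaussian releases and a short geometric lemma. We also give a direct proof of the original bound for Liang and Yi's own algorithm.
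\end{abstract}

\section{Introduction}

\textit{Geo-privacy (GP)} is a form of differential privacy for inputs from a metric space $(U,\dist)$. The closer two inputs are, the harder it must be to tell them apart from the output.

\begin{definition}[Geo-Privacy \cite{ABCP13,CABP13,LY23}]
A mechanism $M$ is $(\varepsilon,\delta,\Delta)$-GP if
\[\Pr[M(x)\in S]\le e^{\varepsilon\cdot\dist(x,x')}\Pr[M(x')\in S]+\delta\]
whenever $S$ is measurable and $\dist(x,x')\le\Delta$. We write $(\varepsilon,\delta)$-GP when $\Delta=\infty$, and $\varepsilon$-GP when also $\delta=0$.
\end{definition}

\subsection{From GP to CGP}

Running $k$ mechanisms that are each $\varepsilon$-GP gives $k\varepsilon$-GP. In standard differential privacy, \textit{advanced composition} replaces the factor $k$ by roughly $\sqrt k$. To obtain this saving in a metric space, Liang and Yi \cite{LY23} bound the moments of the likelihood ratio. For densities $p,q$, put $H_\alpha(p,q):=\int p^\alpha q^{1-\alpha}$, so that the R\'enyi divergence of order $\alpha$ is $\frac{1}{\alpha-1}\log H_\alpha(p,q)$.

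\begin{definition}[Concentrated Geo-Privacy \cite{LY23}]
A mechanism $M$ is $\rho$-CGP if, for all $x,x'\in U$ and $\alpha>1$, the densities $p,q$ of $M(x),M(x')$ satisfy
\[H_\alpha(p,q)\le \exp\left(\alpha(\alpha-1)\rho\cdot\dist(x,x')^2\right).\]
\end{definition}

\subsection{Our Results}

No single result in \cite{LY23} is labeled as the main theorem. Its central claim is that CGP composes better than GP, and its longest proof is that of the convex hull theorem. We prove both, without assuming any result from that paper.

\begin{theorem}[Composition]\label{th:comp}
\leavevmode
\begin{enumerate}
\item[(1)] An adaptive composition of $\rho_j$-CGP mechanisms, $j\in[k]$, is $(\sum_j\rho_j)$-CGP.
\item[(2)] Let $\varepsilon>0$ and $k\ge1$. The composition of $k$ independent runs of the $\varepsilon$-GP mechanism $x\mapsto x+\Lap(1/\varepsilon)$ on $\R$ is not $(\varepsilon',\delta)$-GP for any $\varepsilon'<k\varepsilon$ and $\delta<1$.
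\item[(3)] $\varepsilon$-GP implies $\frac{\varepsilon^2}{2}$-CGP. For $0<\delta<1$, $\rho$-CGP implies $(\varepsilon,\delta,\Delta)$-GP whenever $\varepsilon\ge\rho\Delta+2\sqrt{\rho\log(1/\delta)}$.
\end{enumerate}
\end{theorem}

This covers Theorems 3.2 and 3.5 and Lemmas 3.6 and 3.7 of \cite{LY23}, where (2) is proved for $k\ge2$ and $\delta\le1/4$.

For the convex hull problem, the input is a tuple $x\in(\R^2)^n$, with $\dist(x,x'):=\max_i\|x_i-x_i'\|$. Write $\CONV(x)$ for its convex hull and $\omega(x)$ for its diameter.

\begin{theorem}[Convex hull]\label{th:hull}
Let $\rho>0$, $0<\beta<1$, and $\lambda:=\sqrt{2\log(3n/\beta)/\rho}$. There is a $\rho$-CGP mechanism returning a finite point set $\tilde x$ such that, with probability at least $1-\beta$, the Hausdorff distance between $\CONV(\tilde x)$ and $\CONV(x)$ is at most
\[11\left(\lambda^2\omega(x)\right)^{1/3}+25\lambda.\]
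\end{theorem}

The error in \cite[Theorem 4.16]{LY23} is $O(\Gamma)$, where
\begin{equation}\label{eq:Gamma}
\Gamma:=\rho^{-1/3}\left(\omega(x)+\sqrt{\log(1/\beta)/\rho}\right)^{1/3}L^{2/3},\qquad L:=\log(n/\beta).
\end{equation}
As usual, we take $\beta\le1/2$ in asymptotic statements. The two terms in Theorem \ref{th:hull} are then $O((\omega(x)L/\rho)^{1/3})$ and $O(\sqrt{L/\rho})$, and each is $O(\Gamma)$.

The proofs compare with those of \cite{LY23} as follows.
\begin{enumerate}
\item The original proof of Theorem \ref{th:comp}(2) passes to approximate max-divergences, then tunes two inputs and an event to one another. Ours applies the definition of GP once and has nothing to tune.
\item The original convex hull proof uses a private center and radius, the sparse vector technique, a nearest neighbor routine with a stopping time analysis, a convolution of Laplace densities, a bound on the Lambert W function, and the conversion from GP to CGP. Ours uses none of these. We add Gaussian noise to the extent of $x$ in $k$ directions and intersect the resulting halfplanes.
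\item Theorem \ref{th:hull} uses a different mechanism from \cite{LY23}. To cover their statement literally, Appendix \ref{sec:orig} proves the $O(\Gamma)$ bound for their algorithm too, and obtains their $k$ nearest neighbor theorem on the way. One exponential moment replaces the convolution and the Lambert W function.
\end{enumerate}
We claim no new idea for parts (1) and (3) of Theorem \ref{th:comp}. The proof of (1) is the usual one-line calculation, which we do not shorten. For (3), a standard Chernoff bound replaces the integration by parts in \cite{LY23}.

\subsection{Related Work}

The Gaussian calculation, the composition argument and the Chernoff bound come from concentrated and R\'enyi differential privacy \cite{BS16,Mir17}. The first implication in Theorem \ref{th:comp}(3) is essentially due to \cite{BS16}. Steinke \cite{Ste22} derives it from Hoeffding's lemma, and we use the variance bound behind that lemma. Later work includes composition theorems for general metrics \cite{GMPS24} and mechanisms for releasing functions under GP and CGP \cite{LSY26}. We know of no other proof of Theorem \ref{th:comp}(2) or of the convex hull bound since \cite{LY23}.

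Recovering a convex body from noisy values of its support function is a classical problem \cite{PW90,GKM06}, and the $O(\omega/k)$ error from $k$ fixed directions is folklore. Our contribution is to use these values as the private query. Approximating a convex body by nearest neighbors of points on a surrounding sphere goes back to Dudley \cite{Dud74} and Bronshteyn and Ivanov \cite{BI75}; Chan \cite{Cha06} uses approximate nearest neighbors for this purpose. The privacy proof in Appendix \ref{sec:orig} is the standard shifting argument for the sparse vector technique \cite{DR14,LSL17}.

\section{Preliminaries}

\paragraph{Notation.}
In privacy proofs we fix $x,x'$, set $r:=\dist(x,x')$, and write $p,q$ for the two output densities with respect to a common measure. Norms are Euclidean unless stated otherwise, logarithms are natural, and $\mathcal B_\gamma$ is the closed ball of radius $\gamma$ about the origin. The notation $\tilde O$ hides logarithmic factors and the dependence on $\varepsilon,\rho$.

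\paragraph{Basic facts.}
A maximum or minimum of finitely many $K$-Lipschitz functions is $K$-Lipschitz. A standard Gaussian $Z$ satisfies $\Pr[|Z|>t]\le e^{-t^2/2}$ for $t\ge0$. The density $\frac1{2b}e^{-|y|/b}$ of $\Lap(b)$ changes by a factor of at most $e^{|s|/b}$ under a shift by $s$. Hence adding independent $\Lap(b)$ noise to each coordinate of a query that is $K$-Lipschitz into $\ell_1$ is $(K/b)$-GP. Post-processing cannot increase $H_\alpha$, by Jensen's inequality, because the new likelihood ratio is a conditional expectation of the old one.

\paragraph{Support functions.}
A nonempty compact convex set $C$ has support function $h_C(u):=\max_{y\in C}\ip yu$. For two such sets, $C\subseteq C'+\mathcal B_\gamma$ if and only if $h_C(u)\le h_{C'}(u)+\gamma$ for all unit vectors $u$. Their Hausdorff distance is at most $\gamma$ when this holds in both directions. In that case
\[C'-\mathcal B_\gamma\subseteq C\subseteq C'+\mathcal B_\gamma,\]
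which is the form of the guarantee in \cite{LY23}. Indeed, a point $z$ of the Minkowski difference satisfies $z+\mathcal B_\gamma\subseteq C'\subseteq C+\mathcal B_\gamma$, so $\ip zu\le h_C(u)$ for all $u$, and $z\in C$.

\section{Concentrated Geo-Privacy}

\subsection{The Gaussian Mechanism}

\begin{lemma}\label{lm:gauss}
If $g:U\to\R^d$ is $K$-Lipschitz, then $g(x)+\mathcal N(0,\sigma^2I)$ is $\frac{K^2}{2\sigma^2}$-CGP.
\end{lemma}
\begin{proof}
Completing the square gives $H_\alpha(p,q)=\exp\left(\alpha(\alpha-1)\|g(x)-g(x')\|^2/(2\sigma^2)\right)$.
\end{proof}

\subsection{Compositions}

\begin{proof}[Proof of Theorem \ref{th:comp}(1)]
By induction, assume $k=2$. Let $p_1,q_1$ be the densities of the first output, and $p_2^y,q_2^y$ those of the second given that the first is $y$. Then
\[H_\alpha(p,q)=\int p_1(y)^\alpha q_1(y)^{1-\alpha}H_\alpha(p_2^y,q_2^y)\,dy\le e^{\alpha(\alpha-1)(\rho_1+\rho_2)r^2}.\qedhere\]
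\end{proof}

\paragraph{GP has no advanced composition.}
The same $\delta$ must serve at all distances. We can therefore hold an event fixed and send one input to infinity.

\begin{proof}[Proof of Theorem \ref{th:comp}(2)]
Suppose the composition $M$ is $(\varepsilon',\delta)$-GP with $\varepsilon'<k\varepsilon$. Take the inputs $0$ and $r$ and the event $S=(-\infty,T]^k$, where $r\ge T>0$. By the Laplace tail,
\[\Pr[M(0)\in S]\le e^{\varepsilon'r}\cdot e^{-k\varepsilon(r-T)}+\delta.\]
Letting $r\to\infty$ gives $\Pr[M(0)\in S]\le\delta$. Letting $T\to\infty$ then gives $\delta\ge1$.
\end{proof}

\textbf{Remark}: Gaussian tails decay faster than every exponential. The same two limits thus show that $x+\mathcal N(0,\sigma^2)$ is not $(\varepsilon',\delta)$-GP for any finite $\varepsilon'$ and any $\delta<1$. This extends \cite[Lemma 3.8]{LY23}.

\subsection{Relationships between GP and CGP}

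\begin{proof}[Proof of Theorem \ref{th:comp}(3)]
Let $\ell:=\log(p/q)$. Under $\varepsilon$-GP we have $|\ell|\le\varepsilon r$ almost surely. The function $\psi(\alpha):=\log\E_q[e^{\alpha\ell}]=\log H_\alpha(p,q)$ vanishes at $0$ and $1$. Its second derivative is the variance of $\ell$ under the density proportional to $e^{\alpha\ell}q$, which is at most $\varepsilon^2r^2$. So $\psi(\alpha)-\alpha(\alpha-1)\varepsilon^2r^2/2$ is concave and vanishes at $0$ and $1$. It is therefore nonpositive for $\alpha>1$.

Now assume $\rho$-CGP and $r\le\Delta$. If $\rho r=0$, the two distributions coincide. Otherwise, Markov's inequality with $t:=\sqrt{\log(1/\delta)/(\rho r^2)}$ gives
\[\Pr\nolimits_p[\ell>\varepsilon r]\le e^{-t\varepsilon r}H_{1+t}(p,q)\le\exp\left(t^2\rho r^2-tr(\varepsilon-\rho r)\right)\le\delta.\]
Outside this event $p\le e^{\varepsilon r}q$, and integrating over $S$ finishes the proof.
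\end{proof}

\section{Convex Hull}\label{sec:hull}

Moving the input points slightly can change which of them are vertices of the hull, so identifying vertices calls for private selection. The support value $\max_i\ip{x_i}{u}$, however, is $1$-Lipschitz in $x$ for every unit vector $u$, so it can be released directly.

\paragraph{Approximating from $k$ directions.}
Let $u_1,\dots,u_k$ be equally spaced unit vectors in $\R^2$, where $k\ge3$.

\begin{lemma}\label{lm:geom}
Let $C$ be a compact convex set of diameter $\omega$, and let $s\ge0$. If $\ip z{u_j}\le h_C(u_j)+s$ for all $j$, then $z$ is within distance $2s+2\pi\omega/k$ of $C$.
\end{lemma}
\begin{proof}
Assume $z\notin C$. Translate so that the point of $C$ nearest to $z$ is the origin, and let $u:=z/\|z\|$. Every $y\in C$ then has $\ip yu\le0$ and $\|y\|\le\omega$. Choosing $u_j$ at angle at most $\pi/k\le\pi/3$ from $u$, we get
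\[\|z\|/2\le\ip z{u_j}\le s+\max_{y\in C}\ip y{u_j-u}\le s+\pi\omega/k.\qedhere\]
\end{proof}

\paragraph{The mechanism.}
It suffices to treat $\rho=1$, since $M(\sqrt\rho\,x)/\sqrt\rho$ is $\rho$-CGP whenever $M$ is $1$-CGP. Algorithm \ref{alg:hull} chooses $k$ from a noisy diameter, so as to balance the approximation error $\omega(x)/k$ against noise of scale $\sqrt k$. If this asks for more directions than there are points, it perturbs the points themselves, as in \cite{LY23}.

\begin{algorithm}[ht]
\caption{Convex Hull from Support Values ($\rho=1$)}\label{alg:hull}
\begin{flushleft}
\textbf{Input}: $x\in(\R^2)^n$; $\beta$\\
\textbf{Output}: a finite point set $\tilde x$
\end{flushleft}
\begin{algorithmic}[1]
\STATE $\tilde\omega\gets\omega(x)+\mathcal N(0,4)$
\STATE $\tau\gets\sqrt{2\log(3n/\beta)}$, \quad $k\gets3+\lfloor(|\tilde\omega|/\tau)^{2/3}\rfloor$, \quad $\eta\gets\tau\sqrt k$
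\STATE \textbf{if} $k>n$ \textbf{then return} the points $x_i+\mathcal N(0,kI)$, $i\in[n]$
\STATE $y_j\gets\max_i\ip{x_i}{u_j}+\mathcal N(0,k)$ for $j\in[k]$
\RETURN the vertices of $Q:=\{z:\ip z{u_j}\le y_j+\eta\text{ for all }j\}$ (the origin if $Q=\emptyset$)
\end{algorithmic}
\end{algorithm}

Each Gaussian draw is fresh. The set $Q$ is bounded because $k\ge3$, so it is the convex hull of its vertices.

\begin{proof}[Proof of Theorem \ref{th:hull}]
\textit{Privacy.} The diameter is $2$-Lipschitz, so line 1 is $\frac12$-CGP by Lemma \ref{lm:gauss}. Given $\tilde\omega$, the second query is either $x\in\R^{2n}$ with $n<k$, or a vector of $k$ support values. Either one is $\sqrt k$-Lipschitz, so its release is $\frac12$-CGP. Composition and post-processing give $1$-CGP.

\textit{Utility.} Write $C=\CONV(x)$ and $\omega=\omega(x)$. The algorithm draws at most $2n+1\le3n$ scalar Gaussians. With probability at least $1-\beta$, all are within $\tau$ standard deviations of zero. Then each coordinate of the second query is off by at most $\eta$, and $|\tilde\omega-\omega|\le2\tau$. Since $t^{2/3}$ is subadditive and $2^{2/3}<2$, the latter gives
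\[(\omega/\tau)^{2/3}\le k\le(\omega/\tau)^{2/3}+5,\qquad\text{and hence}\qquad \omega/k\le\eta\le(\tau^2\omega)^{1/3}+\sqrt5\,\tau.\]
If $k>n$, each point, and so each convex combination, moves by at most $\sqrt2\,\eta$. Otherwise $h_C(u_j)\le y_j+\eta\le h_C(u_j)+2\eta$ for all $j$, and Lemma \ref{lm:geom} yields
\[C\subseteq Q\subseteq C+\mathcal B_{(4+2\pi)\eta}.\]
In both cases the Hausdorff distance is at most $11\eta\le11(\tau^2\omega)^{1/3}+25\tau$. Undoing the scaling replaces $\tau$ by $\lambda=\tau/\sqrt\rho$.
\end{proof}

\paragraph{The GP version.}
Scale to $\varepsilon=1$. Use $\Lap(4)$ noise in line 1 and $\Lap(4k)$ noise per coordinate in lines 3 and 4, with $\tau=\log(3n/\beta)$, $k=3+\lfloor\sqrt{|\tilde\omega|/\tau}\rfloor$ and $\eta=4k\tau$. The second query is $2k$-Lipschitz into $\ell_1$, so each release is $\frac12$-GP. With probability at least $1-\beta$, every noise value is at most $\tau$ times its scale in absolute value. Then $\sqrt{\omega/\tau}\le k\le\sqrt{\omega/\tau}+5$ and $\omega/k\le\eta$. The error is again at most $11\eta=O(\sqrt{\tau\omega}+\tau)$, which recovers the $\tilde O(\sqrt{\omega(x)}+1)$ bound of \cite{LY23}.

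\section{Concluding Remarks}

The proof of Theorem \ref{th:comp}(2) needs an unbounded domain. Parts (1) and (3) show that this is unavoidable: on a domain of diameter $\Delta$, any $k$-fold composition of $\varepsilon$-GP mechanisms is $(k\varepsilon^2\Delta/2+\varepsilon\sqrt{2k\log(1/\delta)},\delta)$-GP. For convex hulls, the simplification comes from choosing a Lipschitz representation of the answer. Other geometric queries that appear to need private selection may have such representations too.

\appendix
\section{Proofs for the Algorithms of Liang and Yi}\label{sec:orig}

Here we prove Theorems 4.11, 4.12 and 4.16 of \cite{LY23} for the algorithms given there. Theorems \ref{th:comp} and \ref{th:hull} do not depend on this appendix.

\subsection{$k$ Nearest Neighbors}

Fix a query point $P$, a set $I$ of $m$ indices, and $b:=3/\varepsilon$. Let $g_i(x):=\|x_i-P\|$ and $g_*(x):=\min_{i\in I}g_i(x)$. The routine PNN \cite[Algorithm 2, with $\gamma_0=0$]{LY23} draws independent $Z,W\sim\Lap(b)$ and $V_1,V_2,\ldots\sim\Lap(2b)$. It makes repeated passes through $I$, visiting indices $i_1,i_2,\dots$ in a fixed cyclic order, and returns $i_t$ for the first $t$ with
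\begin{equation}\label{eq:stop}
g_{i_t}(x)+V_t\le g_*(x)+Z+W.
\end{equation}

\begin{lemma}\label{lm:pnn}
PNN is $\varepsilon$-GP and begins at most $8$ passes in expectation. With probability at least $1-\beta$, it returns an $i$ with $g_i(x)\le g_*(x)+\gamma$, where $\gamma:=\frac6\varepsilon\log(4m/\beta)$.
\end{lemma}
\begin{proof}
Condition on $Y:=Z+W$, and let $F$ be the distribution function of $\Lap(2b)$. The true nearest neighbor passes test \eqref{eq:stop} with probability $F(Y)$, so the expected number of passes begun is at most $1/F(Y)$. Each pass begun returns an index with $g_i(x)>g_*(x)+\gamma$ with probability at most $mF(Y-\gamma)$. Since $\frac12e^{\min(y,0)/(2b)}\le F(y)\le\frac12e^{y/(2b)}$ for all $y$, the expected number of passes and the failure probability are at most
\[\frac1{F(Y)}\le2e^{|Y|/(2b)}\qquad\text{and}\qquad\frac{mF(Y-\gamma)}{F(Y)}\le me^{(|Y|-\gamma)/(2b)}=\frac\beta4e^{|Y|/(2b)}.\]
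Both claims follow from $\E[e^{|Y|/(2b)}]\le(\E[e^{|Z|/(2b)}])^2=4$.

For privacy, suppose the run on $x$ stops at step $t$. Replace $x$ by $x'$ and translate
\[(Z,W,V_t)\mapsto(Z+g_*(x)-g_*(x'),\;W-r,\;V_t-2r).\]
The right side of \eqref{eq:stop} drops by exactly $r$. The left side drops by at most $r$ before step $t$, and by at least $r$ at step $t$. So the new run also stops at step $t$. The translation changes the noise density by a factor of at most $e^{r/b+r/b+2r/(2b)}=e^{\varepsilon r}$. Summing over the steps that return a given index proves $\varepsilon$-GP.
\end{proof}

For $k$ neighbors, \cite[Algorithm 3]{LY23} runs PNN $k$ times with $\varepsilon=\sqrt{2\rho/k}$, removing each returned index. This is $\rho$-CGP by Theorem \ref{th:comp}(1) and (3). In round $j$, one of the true $j$ nearest neighbors is still available. So with probability at least $1-\beta$, the distance from $P$ to the $j$th returned point exceeds the true $j$th smallest distance by at most $6\sqrt{k/(2\rho)}\log(4n/\beta)$. This is \cite[Theorem 4.12]{LY23}, with leading constant $6$ in place of $15$.

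\subsection{Convex Hull}

The proof of \cite[Lemma 4.13]{LY23} asserts that the point returned by PNN is close to the true nearest neighbor. This does not follow from the guarantee of PNN, since two distant points can be equally far from the query point. The next lemma avoids that step.

\begin{lemma}\label{lm:circle}
Let $P_1,\dots,P_k$ be equally spaced on a circle of radius $R$ enclosing $x$. Suppose $\|a_j-P_j\|\le\min_i\|x_i-P_j\|+\gamma$ for each $j$. Then $\CONV(x)\subseteq\CONV(a_1,\dots,a_k)+\mathcal B_{\gamma+2\pi R/k}$.
\end{lemma}
\begin{proof}
Fix $x_i$ and a unit vector $u$. Choose $t\ge0$ with $P:=x_i+tu$ on the circle, and $j$ with $\|P-P_j\|\le s:=\pi R/k$. Then
\[t+\ip{x_i-a_j}u=\ip{P-a_j}u\le s+\|P_j-a_j\|\le s+\gamma+\|P_j-x_i\|\le2s+\gamma+t.\]
Cancel $t$ and compare support functions.
\end{proof}

Scale to $\rho=1$, and let $c(x)$ be the center of the axis-parallel bounding box of $x$. With its constants evaluated, the algorithm of \cite[Section 4.4]{LY23} is as follows. The rounding of $k$ is left implicit there, and the case $k>n$ is their Remark 1.
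\begin{enumerate}
\item Set $\tilde c=c(x)+\mathcal N(0,60I)$ and $R=\max_i\|x_i-\tilde c\|+\sqrt{120\log(2/\beta)}+\mathcal N(0,60)$.
\item Let $k$ be the least positive integer with $k^{3/2}\ge R/L$. If $k>n$, release all points with $\mathcal N(0,nI)$ noise and stop.
\item Run PNN with $\varepsilon=\sqrt{19/(20k)}$ from each of $k$ equally spaced points on the circle of radius $R$ about $\tilde c$. Release the selected points with $\mathcal N(0,kI)$ noise.
\end{enumerate}

\begin{theorem}
This algorithm is $1$-CGP. With probability at least $1-\beta$, its Hausdorff error is $O(\Gamma)$, where $\Gamma$ is as in \eqref{eq:Gamma}.
\end{theorem}
\begin{proof}
Each coordinate of $c(x)$ is the average of a maximum and a minimum, so it is $1$-Lipschitz. So is $\max_i\|x_i-\tilde c\|$ for fixed $\tilde c$. The center, radius, selections and final release therefore cost at most $\frac1{60}+\frac1{120}+\frac{19}{40}+\frac12=1$.

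Except with probability $\beta/2$, the noise in $R$ is at most $\sqrt{120\log(2/\beta)}$ in absolute value. Except with probability $\beta/6$ each:
\begin{itemize}
\item $\|\tilde c-c(x)\|=O(\sqrt{\log(1/\beta)})$;
\item all PNN calls, of which there are at most $n$, have error $O(\sqrt kL)$, by Lemma \ref{lm:pnn};
\item all released points move by $O(\sqrt{k\log(\min(k,n)/\beta)})$.
\end{itemize}
On these four events the circle encloses $x$, and $R\le\omega(x)+O(\sqrt{\log(1/\beta)})$. Hence $G:=R^{1/3}L^{2/3}=O(\Gamma)$.

If $R>L$, then $k=\Theta((R/L)^{2/3})$. The selected points lie in $\CONV(x)$, so by Lemma \ref{lm:circle} the total error is $O(\sqrt kL+R/k)=O(G)$. This also covers $k>n$, where only the final noise contributes. If $R\le L$, then $k=1$. The one selected point is within $2R\le2G$ of all of $\CONV(x)$, and it moves by $O(\sqrt{\log(1/\beta)})=O(\Gamma)$.
\end{proof}

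\end{document}
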